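# RECAP: The Optimal Cost of Variance Reduction Under Biased Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction finds an $\varepsilon$-stationary point of an average of $n$ smooth non-convex functions with $O(n+\sqrt n\,\varepsilon^{-2})$ gradients, provided that the sampling law is uniform. In federated and user-facing learning, the learner neither controls nor knows this law. We study the case where each client responds with probability in $[(1-\delta)/n,(1+\delta)/n]$, and where these probabilities may change with time and with the model. Known bounds leave the coefficient of $\varepsilon^{-2}$ anywhere between $\sqrt n$ and $n$. We determine it for every $\delta\le 1/2$, up to logarithmic factors. If participation may be correlated across rounds, the coefficient is $\sqrt n+\delta n$. If rounds are independent, it is
$$\max\{n^{1/2},\,(n\rho)^{2/3},\,(n\rho^2)^{3/4},\dots\},\qquad \rho=\frac{\delta}{1+\sqrt{1-\delta^2}}.$$
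Thus any constant bias removes every polynomial advantage of variance reduction. Our algorithm, RECAP (**re**capture-**c**orrected **a**nchor **p**oints), attains both rates with no bound on gradient variance and no residual error. The lower bounds hold for all randomized algorithms, even when participation ignores the algorithm's actions.

## 1 Introduction

Many learning problems ask for an approximately stationary point of a population objective
$$F(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where $f_i$ is the $L$-smooth, possibly non-convex loss of client $i$. Let $\Delta$ bound the initial optimality gap and write $\Gamma=L\Delta/\varepsilon^2$. Gradient descent reaches $\|\nabla F(x)\|\le\varepsilon$ with $O(n\Gamma)$ client gradients. Variance-reduced methods need only $O(n+\sqrt n\,\Gamma)$ (Fang et al., 2018; Li et al., 2021).

This saving rests on an unbiased estimate of gradient differences, which requires knowing how clients are sampled. In deployed systems, clients decide when to respond. Their availability is unequal and drifts over time (Xiang et al., 2024), and it may react to the model itself (Hashimoto et al., 2018). A mild form of this problem is that the law $p_t$ of the client in round $t$ is unknown but satisfies
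$$|n\,p_t(i)-1|\le\delta\qquad\text{for all } i \text{ and } t.\tag{2}$$

Under (2), a learner can wait for all clients before each step, at a total cost of $\widetilde O(n\Gamma)$. The lower bound inherited from uniform sampling is of order $\sqrt n\,\Gamma$. To our knowledge, neither bound has been improved in this model. This leaves the following question.

> **(Q)** How much of the $\sqrt n$ speedup of variance reduction survives when participation is close to uniform, but unknown and changing?

There are two obstacles. For algorithms, the probabilities can change long before each client has appeared once, so they cannot be learned and inverted. For lower bounds, the usual method places the next useful direction in a few rarely sampled clients. Condition (2) changes the waiting time for those clients by only a constant factor, so that method does not detect the bias.

We answer (Q) in terms of the two quantities
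$$\Lambda_{\rm cor}=\sqrt n+\delta n,\qquad \Lambda_{\rm ind}=\max_{M\in\{1,2,\dots\}}\big(n\rho^{M-1}\big)^{\frac{M}{M+1}},\qquad \text{where }\rho=\frac{\delta}{1+\sqrt{1-\delta^2}}.\tag{3}$$
Our contributions are as follows.

- **An algorithm.** RECAP uses $\widetilde O(n+\Lambda_{\rm cor}\Gamma)$ rounds under arbitrary correlations, and $\widetilde O(n+\Lambda_{\rm ind}\Gamma)$ rounds when rounds are independent (Theorem 5.3).
- **Matching lower bounds.** No randomized algorithm improves either rate by more than logarithmic factors (Theorem 6.5). For independent rounds, the hard participation law can depend on time alone, or on the query alone.
- **Thresholds.** The $\sqrt n$ rate survives up to $\delta\approx n^{-1/2}$ with correlations, and up to $\delta\approx n^{-1/4}$ without them. For any constant $\delta$, the optimal coefficient is $n^{1-o(1)}$ in both models (Corollary 6.6).

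Sec. 2 discusses earlier work and Sec. 3 fixes the model. Sec. 4 presents RECAP, Sec. 5 analyzes it, and Sec. 6 gives the lower bounds. Sec. 7 concludes. The lemmas are proved in the appendices.

## 2 Related work

Four lines of work are relevant.

**1) Variance reduction with uniform sampling.** Reddi et al. (2016) obtained the coefficient $n^{2/3}$ for SVRG. Fang et al. (2018), Zhou et al. (2018) and Li et al. (2021) reduced it to $\sqrt n$, in some cases up to logarithms. Matching lower bounds are known under average smoothness (Fang et al., 2018; Zhou and Gu, 2019), and the preprint *Dense Weak Hiding* (2026) addresses individual smoothness. We claim no novelty for the $\sqrt n$ term. Our nested anchors follow Zhou et al. (2018) and the binary-tree estimator of Asi et al. (2021). Our hard function uses the gated chain, random directions and soft projection of Carmon et al. (2020), which Arjevani et al. (2023) adapted to stochastic oracles.

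**2) Uncontrolled participation.** Gu et al. (2021) store the latest update of each unavailable client. Wang and Ji (2022) analyze general participation patterns, and Wang and Ji (2024) estimate weights for unknown stationary probabilities. Xiang et al. (2024) allow unknown non-stationary probabilities. For Markovian sampling, Even (2023) obtains a variance-reduced rate governed by the hitting time, which is at least of order $n$. These works use different participation models, and they do not determine the optimal dependence on $n$ under (2).

**3) Model-dependent distributions.** In performative prediction (Perdomo et al., 2020), the data distribution depends on the model. Xie et al. (2025) analyze SVRG in that setting. They bound its bias by a multiple of the distance to the snapshot and absorb this term in the descent argument. Lemma 5.2 uses the same kind of accounting at several scales. Their target moves with the model, and they reach a neighborhood of a stable point. Our target (1) is fixed, and only access to it is distorted.

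**4) Estimation from collisions.** The closest statistical result is due to Eden et al. (2023). They estimate a scalar sum from i.i.d. samples of one fixed, nearly known distribution. They show that $M$-fold collisions reduce the bias to order $\delta^M$, and they prove an essentially matching sample bound. Chebyshev approximation and moment matching for related problems were developed by Wu and Yang (2019). We use these ideas. Our estimator also handles vectors and probabilities that change every round, and we track the sharp base $\rho$ as $M$ grows. The main new step is a reduction that forces an optimizer to solve a fresh estimation problem at every stage of its descent.

## 3 Preliminaries

Norms are Euclidean and logarithms are natural. The letters $c,C$ denote positive absolute constants. Throughout, $n\ge2$, $0<\delta\le1/2$ and $\Gamma=L\Delta/\varepsilon^2\ge2$. We will use $\rho\le\delta\le2\rho$, $\rho<1/e$, and the identity
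$$\big(n\rho^{M-1}\big)^{\frac M{M+1}}=\sqrt n\,\big(n\rho^{2M}\big)^{\frac12-\frac1{M+1}}.\tag{4}$$

**Assumption 3.1 (Smoothness and initial gap).** Each $f_i:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, and $F(0)-\inf F\le\Delta$.

**Definition 3.2 (Biased participation).** In round $t$, the learner sends a query $q_t$ consisting of at most $K$ points, where $K\ge2$. A client $i_t$ is then drawn from a conditional law $p_t$ that satisfies (2). The learner receives $i_t$ and the values and gradients of $f_{i_t}$ at the queried points. It knows $n,\delta,L,\Delta,\varepsilon$, but not $p_t$.

- In the *independent* model, $p_t=p(t,q_t)$ for a fixed unknown function $p$.
- In the *correlated* model, $p_t$ may also depend on the entire history.

A participation rule is *exogenous* if it does not depend on the queries. In all cases, the rule may be related to the losses $f_i$.

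**Definition 3.3 (Round complexity).** For $\star\in\{\mathrm{ind},\mathrm{cor}\}$, let $\mathfrak R_\star$ be the smallest budget of rounds with which some randomized algorithm outputs $\hat x$ satisfying $\Pr(\|\nabla F(\hat x)\|\le\varepsilon)\ge2/3$. This must hold in every dimension, for all losses satisfying Assumption 3.1, and for all participation rules of type $\star$.

A *census* repeats one query until every client has answered. It returns exact population gradients.

**Proposition 3.4 (Baseline).** In either model, a census takes at most $2n(1+\log n)$ rounds in conditional expectation. Hence $\mathfrak R_\star=O(n\Gamma\log n)$.

*Proof.* While $m$ clients are missing, each round finds a new one with conditional probability at least $m/(2n)$. Sum the waiting times. For the second claim, run gradient descent with one census per step and apply Markov's inequality. ∎

| Bias $\delta$ | Earlier range | This work: independent | This work: correlated |
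|---|---|---|---|
| $n^{-1/2}$ | $\sqrt n$ to $n$ | $\sqrt n$ | $\sqrt n$ |
| $n^{-1/4}$ | $\sqrt n$ to $n$ | $\sqrt n$ | $n^{3/4}$ |
| $n^{-1/10}$ | $\sqrt n$ to $n$ | $n^{3/5}$ | $n^{9/10}$ |
| constant | $\sqrt n$ to $n$ | $n\,e^{-2\sqrt{\log n\,\log(1/\rho)}}$ | $n$ |

*Table 1: The coefficient of $\Gamma$, up to logarithmic factors. The earlier range combines the lower bound for uniform sampling with Proposition 3.4. Each entry in the last two columns is both an upper and a lower bound.*

## 4 The proposed RECAP algorithm

RECAP relies on a subroutine $\mathrm{Diff}(x,y,\gamma)$, where $\gamma\in(0,1]$ is a relative accuracy. The subroutine repeats the query $(x,y)$ and estimates the population mean of
$$d_i=\nabla f_i(x)-\nabla f_i(y).$$

**Correlated model.** If $\gamma\ge\max\{2\delta,n^{-1/2}\}$, Diff returns the average of $\lceil4/\gamma^2\rceil$ responses. Otherwise it takes a census.

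**Independent model.** Clients who respond too often are also more likely to be seen repeatedly. Diff uses these recaptures to cancel the bias. Let $M$ be the smallest positive integer with $8\rho^M\le\gamma$, and put
$$N^\circ=n\,(n\gamma^2)^{-1/M}.$$
If $N^\circ>n/200$, Diff takes a census. Otherwise it uses $N=\lceil180MN^\circ\rceil$ rounds, which we number $1,\dots,N$.

Let $\mathsf T_M$ be the Chebyshev polynomial of degree $M$, and define $a_0,\dots,a_M$ by
$$Q(w)=\frac{\mathsf T_M((1-w)/\delta)}{\mathsf T_M(1/\delta)}=\sum_{m=0}^Ma_m(w-1)^m.$$
For a vector $Y$, let $U_m(Y)$ be the average of $\prod_{t\in S}Y_t$ over all index sets $S$ of size $m$. Diff returns
$$\frac1n\sum_{i=1}^n(1-W_i)\,d_i,\qquad W_i=\sum_{m=0}^Ma_mU_m(Y(i)),\qquad Y_t(i)=n\mathbf 1\{i_t=i\}-1.\tag{5}$$
The weight $W_i$ depends only on how often client $i$ appeared. An unseen client has $W_i=Q(0)=1$, so (5) uses only observed gradients. For $M=1$, it is the sample mean.

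The outer loop estimates short displacements often and coarsely, and long displacements rarely and accurately.

> **Algorithm 1: RECAP**
>
> Set $x_0=0$, $\eta=1/(2L)$, $T=\lceil40\Gamma\rceil$, $H=\lceil\log_2n\rceil$ and $\gamma_h=2^{-h}/H$.
>
> For $r=0,\dots,T-1$:
> 1. If $2^H$ divides $r$, compute $v_r=\nabla F(x_r)$ by a census.
> 2. Otherwise, let $2^h$ be the largest power of two dividing $r$, and set $v_r=v_{r-2^h}+\mathrm{Diff}(x_r,x_{r-2^h},\gamma_h)$.
> 3. Set $x_{r+1}=x_r-\eta v_r$.
>
> **Output:** a uniformly random point $\hat x$ among $x_0,\dots,x_{T-1}$.

In line 2, we call $h$ the *level* of $r$ and $r-2^h$ its *anchor*.

## 5 Convergence analysis of RECAP

**Assumptions.** We use only Assumption 3.1 and Definition 3.2. Gradients of different clients may be arbitrarily far apart.

**Overview of the proof.** We first bound the error and cost of Diff. We then bound the accumulated error by the movement of the iterates. Finally, the descent inequality absorbs that movement.

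**Step 1: Estimate one gradient difference.**

**Lemma 5.1.** In model $\star$, conditionally on the history before the call,
$$\mathbb E\big\|\mathrm{Diff}(x,y,\gamma)-(\nabla F(x)-\nabla F(y))\big\|^2\le\gamma^2L^2\|x-y\|^2.$$
The conditional expected number of rounds is at most $C\Lambda_\star\log(n)/\gamma$.

The proof is in App. A.

**Step 2: Bound the accumulated error.** The errors of different calls are biased and need not cancel. However, each $v_r$ contains at most $H$ of them.

**Lemma 5.2.** The iterates of RECAP satisfy
$$\sum_{r<T}\mathbb E\|v_r-\nabla F(x_r)\|^2\le\frac14\sum_{r<T}\mathbb E\|v_r\|^2.$$

The proof is in App. B.

**Step 3: Establish convergence.**

**Theorem 5.3 (Upper bound).** In either model, RECAP satisfies $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon^2/10$. Moreover,
$$\mathfrak R_\star\le C\big(n\log n+\Lambda_\star\Gamma\log^3n\big).$$

*Proof.* Smoothness and $L\eta=1/2$ give
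$$F(x_{r+1})\le F(x_r)-\frac\eta2\|\nabla F(x_r)\|^2-\frac\eta4\|v_r\|^2+\frac\eta2\|v_r-\nabla F(x_r)\|^2.$$
Sum over $r$ and apply Lemma 5.2. This yields $\sum_{r<T}\mathbb E\|\nabla F(x_r)\|^2\le4L\Delta$, which proves the first claim.

There are at most $T/2^h$ calls at level $h$. By Lemma 5.1, their total expected cost is at most $CTH\Lambda_\star\log n$. There are $H$ levels, and line 1 takes at most $1+T/n$ censuses. So the expected number of rounds obeys the stated bound. Stop the algorithm at ten times that bound. By two applications of Markov's inequality, it still succeeds with probability at least $0.8$. ∎

## 6 Optimality of RECAP

**Overview of the proof.** The hard objective is a chain of stages. To pass a stage, the learner must find a hidden unit vector in $\mathbb R^k$, where $k$ is logarithmic. Each client holds a long random vector, and the population mean of these vectors points along the hidden one. Biased participation makes the observed vectors look isotropic.

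The choice of $k$ matters. It is large enough to prevent guessing, and small enough that the random vectors cost only an extra factor $\sqrt k$ in smoothness.

Set
$$\ell=\log(nK\Gamma),\qquad k=\lceil C_0\ell\rceil,\qquad c_0=\frac1{3200},\qquad \gamma_0=\frac1{c_0}\sqrt{\frac{6k}n},$$
where $C_0$ is a sufficiently large absolute constant. In this section and App. C–E, we assume $n\ge C\ell$, with $C$ sufficiently large in terms of $C_0$. In particular, $\gamma_0\le1/2$.

**Step 1: Hide a population imbalance.**

**Definition 6.1 (Mask).** Let $\gamma\ge\gamma_0$ and $1\le N\le n$. A $(\gamma,N)$-*mask* is a joint law of signs $s\in\{\pm1\}^n$ and an exogenous rule satisfying (2), with the following properties. Write $I_1,I_2,\dots$ for the clients drawn by the rule, and $O=(I_t,s_{I_t})_{t\le N}$.

- **(M1)** The mean $\bar s=\frac1n\sum_is_i$ lies in $[\gamma,3\gamma]$ almost surely.
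- **(M2)** There is a law $P_0$ for $O$ under which, given the indices, distinct clients have independent fair signs, and such that every $[0,1]$-valued function $\phi$ satisfies
$$\mathbb E\,\phi(O)\le e^{k/128}\big(\mathbb E_0\,\phi(O)\big)^{1/2}+e^{-k}.$$

A mask is *static* if its rule draws i.i.d. from one probability vector.

**Lemma 6.2.** The following masks exist.

- **(a)** A static mask with $\gamma N\ge c\sqrt{nk}$.
- **(b)** If $\delta\ge16\gamma_0$, a mask with $\gamma N\ge c\,\delta n$.
- **(c)** If $M\ge1$ and $\rho^M\ge8\gamma_0$, a static mask with $\gamma N\ge c\,(n\rho^{M-1})^{M/(M+1)}$.

The proof is in App. C.

**Step 2: Build the chain.** Let $x=(x_1,\dots,x_J)\in(\mathbb R^k)^J$, where subscripts now denote blocks. Given unit vectors $u_j\in\mathbb R^k$, put
$$y_j=\frac{x_j}{\sqrt{1+\|x_j\|^2}},\qquad z_j=\langle u_j,y_j\rangle,\qquad z_0=1.$$
Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,1/4]$, equals $1$ on $[1/2,\infty)$, and has $\Psi'\le5$. Given vectors $\xi_{ij}\in\mathbb R^k$, define
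$$f_i(x)=\frac{\|x\|^2}{1600}-\sum_{j=1}^J\Psi(z_{j-1})\big(4+\langle\xi_{ij},y_j\rangle\big).\tag{6}$$

**Lemma 6.3.** Suppose that $\|\xi_{ij}\|\le\sigma$ for some $\sigma\ge1$. Suppose also that, for each $j$,
$$\Big\|\frac1n\sum_i\xi_{ij}-\alpha_ju_j\Big\|\le c_0\quad\text{for some }\alpha_j\in[1,3].\tag{7}$$
Then:

1. Each $f_i$ is $C_1\sigma$-smooth, for an absolute constant $C_1\ge1$.
2. $F(0)-\inf F\le8J$.
3. $\|\nabla F(x)\|\ge c_0$ whenever $z_J<1/2$.

The proof is in App. D.

**Step 3: Use an independent mask at each stage.** A $(\gamma,N)$-mask calls for $\sigma\approx\sqrt k/\gamma$. After rescaling, about $\Gamma/\sigma$ stages fit within the gap $\Delta$, and each stage costs $N$ rounds.

**Lemma 6.4.** If a $(\gamma,N)$-mask exists, then
$$\mathfrak R_{\rm cor}\ge c\big(n+\gamma N\Gamma/\sqrt k\big),$$
even for exogenous participation. If the mask is static, the same bound holds for $\mathfrak R_{\rm ind}$. It then holds both for rules of the form $p_t=p(t)$ and for rules of the form $p_t=p(q_t)$.

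The proof is in App. E.

**Theorem 6.5 (Lower bound).** Let $\ell=\log(nK\Gamma)$ and $n\ge C\ell$. In either model,
$$\mathfrak R_\star\ge c\Big(n+\frac{\Lambda_\star\Gamma}{\sqrt\ell}\Big).$$
Both bounds hold for exogenous participation. The independent bound also holds for time-invariant rules $p_t=p(q_t)$.

*Proof.* Lemmas 6.2(a) and 6.4 give $\mathfrak R_\star\ge c(n+\sqrt n\,\Gamma)$. This proves the theorem whenever $\Lambda_\star=O(\sqrt{nk})$.

In the correlated model, $\delta<16\gamma_0$ implies $\Lambda_{\rm cor}=O(\sqrt{nk})$. For larger $\delta$, apply Lemma 6.4 to mask (b).

In the independent model, let $M$ attain the maximum in (3). If $\rho^M<8\gamma_0$, then (4) gives $\Lambda_{\rm ind}=O(\sqrt{nk})$. Otherwise, apply Lemma 6.4 to mask (c). ∎

**Corollary 6.6 (Round complexity).** Under the condition of Theorem 6.5, $\mathfrak R_\star=\widetilde\Theta(n+\Lambda_\star\Gamma)$, where the upper and lower bounds differ by a factor $O(\sqrt\ell\log^3n)$. Furthermore:

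1. $\Lambda_{\rm cor}=O(\sqrt n)$ if and only if $\delta=O(n^{-1/2})$.
2. $\Lambda_{\rm ind}=O(\sqrt n)$ if and only if $\delta=O(n^{-1/4})$.
3. For fixed $\delta$, we have $\Lambda_{\rm cor}=\Theta_\delta(n)$ and $\Lambda_{\rm ind}=\Theta_\delta\big(ne^{-2\sqrt{\log n\,\log(1/\rho)}}\big)$.

*Proof.* The first statement combines Theorems 5.3 and 6.5, and item 1 is immediate. In item 2, the term $M=2$ gives necessity and (4) gives sufficiency. For item 3, put $b=\log(1/\rho)$. The logarithm of the $M$-th term of (3) is
$$\log n+3b-(M+1)b-\frac{\log n+2b}{M+1}.$$
Its maximum over integers $M\ge1$ is $\log n-2\sqrt{b\log n}+O(b)$. ∎

**Extension to local steps.** For exogenous participation, the proof of Lemma 6.4 also allows the $K$ points to be chosen adaptively after the client is revealed. Polynomially many local gradient steps per client therefore cannot improve the round complexity by more than logarithmic factors.

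## 7 Conclusion and future work

We determined, up to logarithmic factors, the complexity of non-convex finite-sum optimization under unknown and changing participation probabilities. Independent rounds tolerate much more bias than correlated rounds, because recaptures reveal the bias. In both models, a constant bias leaves no polynomial gain over waiting for every client.

These are worst-case results, and the hard instances tie participation closely to the clients' losses. They also require the probabilities to vary with time or with the query. It remains open to close the logarithmic gap, and to find the optimal rate when the speed of this variation is bounded.

## A Proof of Lemma 5.1

Condition on the history before the call. Let $R=L\|x-y\|$, so that $\|d_i\|\le R$. A census has no error.

**Correlated model.** By (2), the conditional mean of each response is within $\delta R$ of $\frac1n\sum_id_i$. The centered responses are martingale differences with second moments at most $R^2$. The average of $N=\lceil4/\gamma^2\rceil$ responses therefore has root mean square error at most $\delta R+R/\sqrt N\le\gamma R$. In this case, $\gamma N\le5/\gamma\le5\sqrt n$.

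If a census is used, then $\gamma n\le2\Lambda_{\rm cor}$, and Proposition 3.4 gives the cost bound.

**Independent model.** The query and the starting time are fixed. Hence the clients $i_1,\dots,i_N$ are independent, with fixed laws $p_1,\dots,p_N$.

*Parameters.* When (5) is used, we have $200^M\le n\gamma^2\le n$. This gives $M\le\log n$ and $N\le nM$. Also,
$$N\ge3^MM^2.\tag{8}$$
For $M=1$ this is immediate. For $M\ge2$, it follows from $N\ge n^{1-1/M}\ge\sqrt n\ge14^M$.

We have $\mathsf T_M(1/\delta)=(\rho^{-M}+\rho^M)/2$. By the three-term recurrence, the absolute values of the coefficients of $\mathsf T_M$ sum to at most $3^M$. Therefore
$$\max_{|w-1|\le\delta}|Q(w)|\le2\rho^M,\qquad\sum_m|a_m|\delta^m\le2(3\rho)^M,\qquad\sum_m|a_m|\le2\cdot3^M.\tag{9}$$
The error of (5) is $-Z$, where $Z=\frac1n\sum_iW_id_i$.

*Bias.* Fix $i$. Let $\mu_t=np_t(i)-1\in[-\delta,\delta]$, and let $\bar\mu$ be the average of the $\mu_t$. By independence, $\mathbb EU_m(Y(i))=U_m(\mu)$.

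The number $\bar\mu^m$ averages products over all ordered $m$-tuples, whereas $U_m(\mu)$ averages over tuples without repetition. At most a fraction $m^2/(2N)$ of tuples have a repetition. Thus $|U_m(\mu)-\bar\mu^m|\le\delta^mm^2/N$. By (8) and (9),
$$|\mathbb EW_i|\le|Q(1+\bar\mu)|+2(3\rho)^MM^2/N\le4\rho^M\le\gamma/2.$$
Hence $\|\mathbb EZ\|\le\gamma R/2$.

*Variance.* The weight $W_i$ is affine in $Y_t(i)$, with slope
$$D_t(i)=\sum_{m=1}^Ma_m\frac mN\,U_{m-1}(Y_{-t}(i)),$$
where $Y_{-t}$ omits coordinate $t$. So $Z$ equals $D_t(i_t)d_{i_t}$ plus a term that does not depend on $i_t$. The slopes $D_t(1),\dots,D_t(n)$ are independent of $i_t$. The Efron–Stein inequality, applied to each coordinate, gives
$$\mathbb E\|Z-\mathbb EZ\|^2\le NR^2\max_{t,i}\mathbb ED_t(i)^2.\tag{10}$$

The $N'=N-1$ entries of $Y_{-t}(i)$ are independent, with means in $[-\delta,\delta]$ and variances at most $2n$. Expand $U_m(Y_{-t}(i))$ in products of the centered entries. These products are orthogonal, and a product of $j$ entries has a coefficient of absolute value at most $\delta^{m-j}\binom mj/\binom{N'}j$. Since $\binom mj/\binom{N'}j\le(m/N')^j$, we obtain, for $m\le M$,
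$$\mathbb EU_m(Y_{-t}(i))^2\le\sum_{j=0}^m\binom mj\Big(\frac{2nm}{N'}\Big)^j\delta^{2(m-j)}=\Big(\delta^2+\frac{2nm}{N'}\Big)^m\le A^m,$$
where $A=5nM/N\ge1$. Minkowski's inequality, (9) and (10) now give
$$\mathbb E\|Z-\mathbb EZ\|^2\le\frac{4M^29^MA^{M-1}}NR^2\le\frac{(18A)^M}nR^2\le\frac{\gamma^2R^2}2.$$
The last step uses $N\ge180MN^\circ$. Adding the squared bias proves the error bound.

*Cost.* With or without a census, the expected cost is $O(\min\{N^\circ,n\}\log n)$. It remains to show that $\gamma\min\{N^\circ,n\}\le8\Lambda_{\rm ind}$.

- If $n\gamma^2<1$, then $\gamma n<\sqrt n\le\Lambda_{\rm ind}$.
- If $n\gamma^2\ge1$ and $M=1$, then $\gamma N^\circ=1/\gamma\le\sqrt n$.
- If $M\ge2$, minimality of $M$ gives $\gamma<8\rho^{M-1}$. By (4) with $M-1$ in place of $M$, we get $\gamma N^\circ=\sqrt n\,(n\gamma^2)^{1/2-1/M}\le8\Lambda_{\rm ind}$. ∎

## B Proof of Lemma 5.2

Let $\zeta_a$ be the error of the call to Diff in iteration $a$. If $a$ has level $h$, then Lemma 5.1 and the Cauchy–Schwarz inequality give
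$$\mathbb E\|\zeta_a\|^2\le\gamma_h^2L^2\eta^2\,2^h\sum_{b=a-2^h}^{a-1}\mathbb E\|v_b\|^2.$$
By induction, all these second moments are finite.

Start at $r$ and pass to anchors until a multiple of $2^H$ is reached. Each move clears the lowest nonzero binary digit. So $v_r-\nabla F(x_r)$ is a sum of at most $H$ errors $\zeta_a$. An iteration $a$ of level $h$ contributes only when $a\le r<a+2^h$. Moreover, the intervals $[a-2^h,a)$ are disjoint for distinct $a$ of level $h$. Therefore
$$\sum_{r<T}\mathbb E\|v_r-\nabla F(x_r)\|^2\le H\sum_{h=0}^{H-1}4^h\gamma_h^2L^2\eta^2\sum_{b<T}\mathbb E\|v_b\|^2=\frac14\sum_{b<T}\mathbb E\|v_b\|^2.\qquad∎$$

## C Proof of Lemma 6.2

### (a) Uniform participation

Take $\gamma=\gamma_0$ and $N=\lfloor c_0^2n/3072\rfloor$. Draw independent signs of mean $2\gamma$ and condition on (M1). By Chebyshev's inequality, this event has probability at least $1-1/(n\gamma^2)\ge1/2$. Sample clients uniformly.

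Let $P_0$ use uniform indices and fair signs. Before conditioning, the likelihood ratio of $O$ with respect to $P_0$ is $\prod_i(1+2\gamma s_i)$, where the product is over the distinct observed clients. Its second moment is at most $(1+4\gamma^2)^N$. By Cauchy–Schwarz,
$$\mathbb E\phi\le2e^{2\gamma^2N}(\mathbb E_0\phi)^{1/2}\le2e^{k/256}(\mathbb E_0\phi)^{1/2}.$$
This gives (M2), and $\gamma N\ge c\sqrt{nk}$.

### (b) Correlated participation

Take $\gamma=\delta/16$ and $N=\lfloor n/2\rfloor$. Fix an integer $b\in[\gamma n,\gamma n+2]$ with the same parity as $n$. Draw $s$ uniformly among the sign vectors with sum $b$. Since $b\le2\gamma n$, (M1) holds.

Let $V$ be the set of clients not yet drawn, and split it by sign into $V_+$ and $V_-$. Call $V$ *balanced* if it is nonempty and $\big||V_+|-|V_-|\big|\le\delta|V|/2$. If $V$ is balanced, use
$$p(i)=\frac1n\quad(i\notin V),\qquad p(i)=\frac{|V|}{2n|V_{s_i}|}\quad(i\in V).$$
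Otherwise sample uniformly. In the balanced case, $np(i)$ lies between $(1+\delta/2)^{-1}$ and $(1-\delta/2)^{-1}$, so (2) holds.

The likelihood of the observations depends on $s$ only through the observed signs. Given the observations, the remaining signs are therefore uniformly arranged on $V$. While $V$ is balanced, a specified unseen client appears with a specified sign with probability
$$\frac{|V_\pm|}{|V|}\cdot\frac{|V|}{2n|V_\pm|}=\frac1{2n}.$$
Thus the observations follow the law $P_0$ of part (a) until balance first fails.

During the first $N$ draws, $|V|\ge n/2$. Since $b\le\delta n/8$, balance can fail only if the signs of the distinct observed clients have a sum exceeding $\delta n/8$ in absolute value. By the maximal form of Hoeffding's inequality, this has $P_0$-probability at most $2e^{-\delta^2n/64}\le e^{-k}$. Hence $\mathbb E\phi\le\mathbb E_0\phi+e^{-k}$, which implies (M2).

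### (c) Independent participation

*Moment matching.* Put $\delta'=\delta/(1+6/\sqrt n)$, and let $\rho'$ be the corresponding value in (3). We have $d\log\rho/d\log\delta=(1-\delta^2)^{-1/2}\le2$. The hypothesis gives $n\rho^{2M}\ge1$, and so $M\le\log n$. Since $n$ is large, it follows that $(\rho')^M\ge\rho^M/2$.

Consider the nodes $\theta_l=1+\delta'\cos(l\pi/M)$ for $0\le l\le M$. Let $\lambda_l$ be the Lagrange weights for evaluation at zero, so that $P(0)=\sum_l\lambda_lP(\theta_l)$ whenever $\deg P\le M$. Zero lies to the left of all nodes, so these weights alternate in sign. Taking $P(w)=\mathsf T_M((w-1)/\delta')$ shows that
$$\sum_l|\lambda_l|=\mathsf T_M(1/\delta')\le(\rho')^{-M}.$$

Let $\nu$ be the law that gives $(w,s)=(\theta_l,\operatorname{sign}\lambda_l)$ probability proportional to $|\lambda_l|$. Mix $\nu$ equally with the law under which $w=2-\mathbb E_\nu w$ and $s$ is a fair sign. The mixture satisfies
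$$|w-1|\le\delta',\qquad\mathbb Ew=1,\qquad\mathbb E[sw^m]=0\quad(1\le m\le M).\tag{11}$$
Define $\gamma=\mathbb E[s]/2$. Then $\gamma\ge(\rho')^M/4\ge\rho^M/8\ge\gamma_0$.

*The mask.* Draw the pairs $(w_i,s_i)$ independently from this mixture, and let $\bar w=\frac1n\sum_iw_i$. Condition on (M1) and on $|\bar w-1|\le2\delta'/\sqrt n$. By Chebyshev's inequality, these events hold together with probability at least $1/2$. Sample clients i.i.d. from $p(i)=w_i/(n\bar w)$. Then
$$|np(i)-1|\le\delta'\,\frac{1+2/\sqrt n}{1-1/\sqrt n}\le\delta.$$
Set
$$\tau=\tfrac14(n\rho^{2M})^{-1/(M+1)}\le\tfrac14,\qquad N=\lfloor\tau n/4\rfloor.$$
Since $\tau n\ge\sqrt n/4$ is large, $N\ge\tau n/8$. The claimed bound on $\gamma N$ follows from (4). It remains to prove (M2).

*Poissonization.* For now, drop the conditioning. Let client $i$ arrive according to a Poisson process of rate $w_i$. Given the weights, the labels of successive arrivals are i.i.d. from $p$ and independent of the arrival times. The number of arrivals by time $\tau$ is Poisson with mean at least $\tau n/2\ge2N$. It is therefore at least $N$ with probability at least $1/2$.

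Let the *record* of a client be its number of arrivals by time $\tau$, together with its sign if that number is positive. Records are i.i.d. across clients. For $m\ge1$, the record $(m,\pm)$ has probability $(A_m\pm B_m)/2$, where
$$A_m=\mathbb E\frac{e^{-\tau w}(\tau w)^m}{m!},\qquad B_m=\mathbb E\frac{s\,e^{-\tau w}(\tau w)^m}{m!}.$$
Define the null law by keeping the counts and making the signs independent and fair. The $\chi^2$-divergence of one record from its null law is $\chi^2=\sum_{m\ge1}B_m^2/A_m$.

*Bounding the divergence.* Write $B_m=\mathbb E[sw\,h_m(w)]$, where $h_m(\zeta)=\tau^m\zeta^{m-1}e^{-\tau\zeta}/m!$. By (11), we may subtract from $h_m$ its Taylor polynomial of degree $M-1$ at $1$. Hence
$$|B_m|\le\frac32\,\delta^M\max_{w\in[1/2,3/2]}\frac{|h_m^{(M)}(w)|}{M!}.$$
On a complex circle of radius $r\in[1,1/\tau]$ around such a point $w$, we have $|\zeta|\le3r$ and $|e^{-\tau\zeta}|\le e$. Cauchy's estimate gives
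$$|B_m|\le2\cdot3^m\delta^M\tau^mr^{m-1-M}/m!.$$
Choose $r=1/\tau$ if $m\le M+1$, and $r=1$ otherwise. Then
$$|B_m|\le2\cdot3^m\delta^M\tau^{\max\{m,M+1\}}/m!.$$
Also, $A_m\ge e^{-3/2}(\tau/2)^m/m!$. Using $\delta\le2\rho$ and the definition of $\tau$, we obtain
$$\chi^2\le18\,\delta^{2M}\tau^{M+1}\sum_{m\ge1}\frac{18^m}{m!}\le\frac{C'}n,$$
where $C'$ is an absolute constant that does not depend on $C_0$. The likelihood ratio of all $n$ records therefore has second moment $(1+\chi^2)^n\le e^{C'}$.

*Conclusion.* Given the records, the order of arrivals is uniformly random, and we use the same ordering under the null law. Let $\tilde\phi$ equal $\phi$ of the first $N$ observations if there are at least $N$ arrivals by time $\tau$, and zero otherwise. Let $P_0$ be the null law of those observations, conditioned on there being at least $N$ arrivals. It has fair signs as required, and $\mathbb E_{\rm null}\tilde\phi\le\mathbb E_0\phi$.

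Restoring the conditioning costs a factor of two, and requiring $N$ arrivals costs another. By Cauchy–Schwarz, the mask satisfies
$$\mathbb E\phi\le4\,\mathbb E_{\rm Poisson}\tilde\phi\le4e^{C'/2}(\mathbb E_0\phi)^{1/2}.$$
This implies (M2) when $C_0$ is large enough. ∎

## D Proof of Lemma 6.3

**Smoothness.** The map $x_j\mapsto y_j$ takes values in the unit ball. Its first two derivatives have operator norms at most $1$ and $6$. Each summand in (6) therefore has Hessian norm $O(\sigma)$, and it involves only two consecutive blocks. Summands whose indices have the same parity involve disjoint blocks. So the full Hessian has norm $O(\sigma)$.

**Initial gap.** Write $\bar\xi_j=\frac1n\sum_i\xi_{ij}$. The function $F$ is (6) with $\bar\xi_j$ in place of $\xi_{ij}$. By (7), $0\le4+\langle\bar\xi_j,y_j\rangle\le8$. Thus $F(0)\le0$ and $F\ge-8J$.

**Gradient.** Let $j$ be the first index with $z_j<1/2$, so that $\Psi(z_{j-1})=1$. Put $\omega=(1+\|x_j\|^2)^{-1/2}$. The $j$-th block of $\nabla F$ is
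$$G=\frac{x_j}{800}-\omega\,(I-y_jy_j^\top)(Au_j+e_j),\qquad e_j=\bar\xi_j-\alpha_ju_j.$$
Here $\|e_j\|\le c_0$, and
$$A=\alpha_j+\Psi'(z_j)\big(4+\langle\bar\xi_{j+1},y_{j+1}\rangle\big)\in[1,43],$$
with the second term absent if $j=J$. Since $x_j=y_j/\omega$,
$$\langle u_j,G\rangle\le\frac{z_j}{800\,\omega}-\omega(1-z_j^2)+\omega c_0.\tag{12}$$
There are three cases.

- If $z_j<-1/2$, the right side of (12) is at most $-1/1600+c_0=-c_0$.
- If $|z_j|\le1/2$ and $\omega\ge1/20$, it is at most $\frac1{80}-\frac1{20}(\frac34-c_0)<-c_0$.
- If $\omega<1/20$, then $\|x_j\|\ge10$. Since $(I-y_jy_j^\top)x_j=\omega^2x_j$, the component of $G$ along $x_j$ is at least $\frac{10}{800}-44\omega^3>c_0$.

In every case, $\|G\|\ge c_0$. ∎

## E Proof of Lemma 6.4

**The term $n$.** Use uniform participation in dimension one. Give every client the loss $Lx^2/2$. Add $\pm2n\varepsilon x$ to the loss of one uniformly random client, with a fair sign. The gap is $2\varepsilon^2/L\le\Delta$, and the two possible objectives have disjoint sets of $\varepsilon$-stationary points. An algorithm with $B$ rounds sees the special client with probability at most $B/n$. It therefore succeeds with probability at most $1/2+B/(2n)$, which forces $B\ge n/3$.

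**One stage.** Let $g$ be uniform on the unit sphere of $\mathbb R^k$, and let $m_k$ be the mean absolute value of its first coordinate. That coordinate has second moment $1/k$ and fourth moment at most $3/k^2$. Hölder's inequality gives $m_k\ge(3k)^{-1/2}$. Put
$$\sigma=\frac1{\gamma m_k}\in\Big[1,\frac{\sqrt{3k}}\gamma\Big].$$

Draw signs $s$ and a rule from the mask. Independently, draw a uniform unit vector $u$. Given $u$, draw $g_1,\dots,g_n$ independently and uniformly from the unit hemisphere $\{g:\langle u,g\rangle>0\}$. Set $\xi_i=\sigma s_ig_i$.

Given $s$ and $u$, the average of the $\xi_i$ has mean $(\bar s/\gamma)u$ and total variance at most $\sigma^2/n\le c_0^2/2$. So (7) holds with $\alpha=\bar s/\gamma$ with probability at least $1/2$. A *stage* is this construction conditioned on that event. It comes with its own stream of clients, drawn by its rule.

**The instance.** Let
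$$J=\Big\lfloor\frac{c_0^2\,\Gamma}{32C_1\sigma}\Big\rfloor\le\Gamma.$$
If $J=0$, then $\gamma N\Gamma/\sqrt k=O(N)=O(n)$, and the first paragraph proves the lemma. Otherwise $JN\ge c\gamma N\Gamma/\sqrt k$, and it suffices to show that $JN$ rounds are not enough.

Take $J$ independent stages and form the losses (6). Rescale them to
$$\hat f_i(x)=\frac{L\beta^2}{C_1\sigma}f_i(x/\beta),\qquad\beta=\frac{2C_1\sigma\varepsilon}{c_0L}.$$
By Lemma 6.3, these losses satisfy Assumption 3.1. Their average has gradient norm at least $2\varepsilon$ at every $x$ with $z_J(x/\beta)<1/2$. The scaling is known to the learner, so we may work with the unscaled losses.

In round $t\le JN$, take the next client from the stream of stage $j(t)=\lceil t/N\rceil$. This rule is exogenous. For a static mask, once the stages are fixed, it has the form $p_t=p(t)$.

**A surrogate run.** Fix an algorithm that uses $JN$ rounds. Let $f_i^{[j]}$ be (6) with the sum restricted to its first $j$ terms. It depends only on $u_1,\dots,u_{j-1}$ and $\xi_{i1},\dots,\xi_{ij}$. In the *surrogate run*, round $t$ is answered with $f_{i_t}^{[j(t)]}$ in place of $f_{i_t}$.

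Let $E_j$ be the event that some point queried in the first $jN$ rounds of the surrogate run has $z_j>1/4$. For $j=J$, include the output among these points.

Suppose that no $E_j$ occurs. Then every point in round $t$ has $z_j\le1/4$ for all $j\ge j(t)$. At such a point, $f_i$ and $f_i^{[j(t)]}$ have the same value and gradient. By induction over the queried points, the real and surrogate runs coincide. The output then has $z_J\le1/4$, so the algorithm fails.

**Bounding $\Pr(E_j)$.** The event $E_j$ concerns at most $KJN+1$ points. They are determined by:

- the algorithm's random coins;
- the data and streams of stages $1,\dots,j-1$;
- the first $N$ pairs $(I_t,\xi_{I_t,j})$ from the stream of stage $j$.

Remove the conditioning on (7) in stage $j$, at the cost of a factor of two. Let $O$ be the mask observations of that stage, and set $\phi(O)=\Pr(E_j\mid O)$. The vectors $u_j,g_1,\dots,g_n$, the earlier stages and the coins are jointly independent of $O$. Hence $\mathbb E_0\phi$ is the probability of $E_j$ when $O$ is drawn from $P_0$ and everything else is unchanged.

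Under $P_0$, the distinct observed clients have independent fair signs. Given $u_j$ and the indices, their vectors $s_ig_i$ are then independent and uniform on the whole sphere. All the points in question are therefore independent of $u_j$.

For a fixed $y$ with $\|y\|\le1$, the spherical cap bound (Ball, 1997, Lemma 2.2) gives $\Pr(\langle u_j,y\rangle>1/4)\le e^{-k/32}$. Thus $\mathbb E_0\phi\le(KJN+1)e^{-k/32}$. By (M2),
$$\Pr\Big(\bigcup_{j\le J}E_j\Big)\le2J\Big(\sqrt{KJN+1}\;e^{-k/128}+e^{-k}\Big)\le\frac12.$$
The last step uses $J\le\Gamma$, $N\le n$ and $k\ge C_0\log(nK\Gamma)$.

So the algorithm fails with probability at least $1/2$ on the random instance. It therefore fails with probability at least $1/2$ on some fixed choice of losses and participation rule.

**Rules that depend only on the query.** Suppose that the mask is static, and let $p^{(j)}$ be the probability vector of stage $j$. For a query $q$, let $j^*(q)$ be the largest $j\le J$ such that some point of $q$ has $z_{j-1}>1/4$. This index exists because $z_0=1$. Use the rule $p(q)=p^{(j^*(q))}$, realized by taking the next client from stream $j^*(q)$.

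In round $t$ of the surrogate run, restrict the maximum that defines $j^*(q)$ to $j\le j(t)$. The two runs again coincide if no $E_j$ occurs.

During the first $jN$ surrogate rounds, stream $j$ is used only when $j(t)=j$, and so at most $N$ times. If a round with $j(t)=j$ uses an earlier stream, then all its points have $z_{j-1}\le1/4$, and its response does not involve stage $j$. The points in $E_j$ are thus determined by the same three items as above, and the same bound applies. ∎
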